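# Which Levels Win the Argument? All-or-Nothing Profiles in Homogeneous Reply Trees and a Lower Bound for Sampling by Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Boschi, Young, Joglekar, Cammarota and Sastry model a discussion as a random tree in which each reply supports its parent with probability $q$ and otherwise attacks it. In homogeneous trees they find that the probability of being justified is monotone, flat or alternating across the levels. Their calculation uses a local rule that omits one of the two kinds of defeat in their definition of a justified argument. We show that their trichotomy does not extend to the full definition.

We then determine exactly which sets of levels can be almost entirely justified while all other levels are almost entirely unjustified. Counting from the deepest level, the gaps between the justified levels must all be 1, or all be 2, or all be at least 3 with the first equal to 3, or all be at least 4. Every such set occurs for a suitable in-degree distribution and $q$, whereas the local rule permits only the first two types. Poisson and regular trees of large degree already exhibit every period, as well as uncountably many aperiodic patterns.

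A lower bound follows for regular trees of large degree and unknown $q$. A reader who must choose a level at least $n$ above the leaves may read $1.9^n$ replies and still do essentially no better than guessing. The new patterns require $q$ to be small, and we prove that this restriction is necessary.

## 1 Introduction

Few readers of a large online debate see more than a small part of it. It would help them to know in advance where the arguments that survive the debate are likely to be. Boschi et al. [2] proposed to answer this question by *level*, the distance of a comment from the opening thesis. They consider *homogeneous* reply trees, in which the number of replies has the same distribution at every level except the deepest. Their Theorem 1 describes three behaviours, according to the probability $q$ that a reply is supportive:

- for $q>1/2$, the probability of being justified increases towards the leaves;
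- for $q=1/2$, it is constant above the deepest level;
- for $q<1/2$, it alternates with the parity of the level.

A reader who knows which case holds therefore knows where to look.

This paper asks how far that conclusion can be taken. There are two notions of justification in [2]. Section 3.1 of that paper defines justified arguments through the *indirect defeats* and *support-defeats* of Cayrol and Lagasquie-Schiex [3]. We call this the *full semantics*. Section 4.1 calculates with a *local rule*, under which the status of a comment depends only on the status of its direct replies. We observe that the local rule is exactly what remains when support-defeats are dropped. The analysis of the local rule is unaffected by this observation, but the location of the justified arguments under the full semantics is left open.

**Discussion of results:** The two notions differ even in small, balanced discussions. On the binary tree, each of the three behaviours above fails under the full semantics for $q$ equal or close to $1/2$ (Example 2).

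To measure how large the difference can be, we study the cases where the choice of level matters most. We call a set of levels *realisable* if, in suitable homogeneous trees, arguments on those levels are justified with probability arbitrarily close to 1 and all others with probability arbitrarily close to 0. Our main result, Theorem 1, lists the realisable sets. Under the local rule they can only consist of consecutive levels or of every second level. Under the full semantics, any set that contains the deepest level and has gaps of at least 4 is realisable. Gaps of 3 may be mixed in if and only if the first gap is 3.

Our contributions are the following.

- We derive the exact recursion for the full semantics on homogeneous trees (Section 4.1).
- We classify the realisable sets over all in-degree distributions and all $q$ (Sections 4.2 and 4.4).
- We obtain every period in Poisson and regular trees of large degree. In one such tree model, changing $q$ alone produces uncountably many patterns (Section 4.3).
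- For regular trees of large degree and unknown $q$, we prove that choosing a good level far from the leaves can require reading exponentially many replies (Section 5).

These are worst-case results about the model. The patterns with gaps of at least 3 are built from large degrees and rare supports, and we do not claim that they occur on an existing platform. They show that homogeneity and the sign of $q-1/2$ are not enough to tell a reader where to sample.

## 2 Related Work

Grounded semantics is due to Dung [6]. The two kinds of defeat come from [3], and other interpretations of support are compared in [4]. The closest work to ours is [2]. Young et al. [12] evaluate comment sorting policies by the winning arguments that they display. Thieyre et al. [10] carry out a similar study for gradual semantics. We know of no earlier analysis of the level profile under the full semantics.

### 2.1 Recursions on Random Trees

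When $q=0$, justified arguments are the losing positions of a normal-play game. Holroyd and Martin [7] analyse this game on Galton–Watson trees. Their recursion, like that of [2], iterates a monotone map of an interval, so it has no cycles longer than two. Johnson, Podder and Skerman [8] study the fixed points of general finite-state recursions on such trees. Complicated dynamics is known for mean-field recursions when the update rule can be chosen freely [1]. In our problem both the rule and its initial condition are prescribed by argumentation theory.

Our constructions use the method of covering intervals, familiar from Li and Yorke [9]. We apply it in parameter space, because the initial condition is fixed. The map $x\mapsto\mu x+de^{-x}$ that approximates our recursion in Section 4.3 is a discrete form of the Ważewska–Lasota model [11]. The lower bound uses standard facts about relative entropy [5].

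## 3 Argumentation Theory and Reply Trees

### 3.1 The Full Semantics and the Local Rule

A *reply tree* is a finite rooted tree whose nodes are arguments. Each edge points from a reply to its parent and is either a support or an attack. The *supporters* and *attackers* of a node are its children of the two kinds.

Suppose that the directed path from $u$ to $v$ contains exactly one attack. If the attack is the first edge, then $u$ *indirectly defeats* $v$. If it is the last edge, then $u$ *support-defeats* $v$. A direct attack is a defeat, as in [2, Example 2], and belongs to both kinds.

Under the **full semantics**, an argument is *justified* if and only if no justified argument defeats it in either way. Defeaters are descendants, so this determines the justified arguments from the leaves upwards. They form the grounded extension [6].

Under the **local rule** [2, Equation 2], an argument is justified if and only if all its supporters are justified and none of its attackers is.

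**Example 1.** Let $w$ attack the thesis $v$, and let $w$ have two unanswered replies, a supporter $s$ and an attacker $t$. Under both notions $s$ and $t$ are justified and $w$ is not. The local rule then reinstates $v$. Under the full semantics $s$ support-defeats $v$, so $v$ is unjustified.

We use the full semantics unless we say otherwise. Call $v$ *undermined* if a justified argument indirectly defeats it. Call $v$ *backed* if a path of supports, possibly of length zero, leads to $v$ from a justified argument. Splitting each path at its last edge gives three rules.

- **(R1)** A node is undermined if and only if it has a justified attacker or an undermined supporter.
- **(R2)** A node is backed if and only if it is justified or has a backed supporter.
- **(R3)** A node is justified if and only if it has no backed attacker and no undermined supporter.

For (R3), note that a justified argument support-defeats $v$ exactly when $v$ has a backed attacker, and that a justified attacker is backed.

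If support-defeats are dropped and indirect defeats are kept, then "unjustified" and "undermined" coincide. Rule (R1) then becomes the local rule.

### 3.2 Homogeneous Reply Trees

Fix a distribution $p(k)$ on $\mathbb N_0=\{0,1,2,\dots\}$ and a depth $N$. Each node at a level $h<N$ independently has $k$ children with probability $p(k)$, and nodes at level $N$ have none. Each edge is independently a support with probability $q$ and an attack with probability $r=1-q$. The tree is *$d$-regular* if $p(d)=1$.

We index levels by their *height* $n=N-h$, since the law of the subtree below a node depends only on $n$. Put
$$G(s)=\sum_{k\ge0}p(k)s^k,\qquad E(x)=G(1-x),\qquad F(x)=1-E(x).$$
If each child independently has some property with probability $x$, then $F(x)$ is the probability that at least one child has it.

Set $F(x)=F(1)$ for $x>1$. Then $F$ is nondecreasing and concave with $F(0)=0$, so
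$$F(tx)\ge tF(x)\quad(0\le t\le1),\qquad F(x+x')\le F(x)+F(x').\tag{1}$$
For $s,t\in[0,1]$, both $s^k$ and $t^k$ are nonincreasing in $k$. Chebyshev's association inequality therefore gives
$$G(st)\ge G(s)G(t).\tag{2}$$
All logarithms are natural.

## 4 A Probabilistic Model of Justified Arguments under the Full Semantics

### 4.1 The Probability of Being Justified Given the Height

For a node of height $n$, let $j_n$, $a_n$ and $b_n$ be the probabilities that it is justified, undermined and backed. Let $c_n$ be the probability that it is backed or undermined.

**Proposition 1.** We have $j_0=b_0=c_0=1$, $a_0=0$, and
$$\begin{aligned}
j_{n+1}&=E(rb_n+qa_n), & b_{n+1}&=F(qb_n)+E(rb_n+qc_n),\\
a_{n+1}&=F(rj_n+qa_n), & c_{n+1}&=F(rj_n+qc_n)+E(rb_n+qc_n).
\end{aligned}\tag{3}$$
Moreover,
$$j_n\le b_n\le j_n+F(q),\qquad b_n\le rb_n+qc_n\le b_n+q.\tag{4}$$

*Proof.* The subtrees of the children and the signs of their edges are independent. The formulas for $j_{n+1}$ and $a_{n+1}$ thus follow from (R3) and (R1).

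Let $Z$ be the event that a node has no backed attacker and no supporter that is backed or undermined. Its probability is $E(rb_n+qc_n)$.

By (R2) and (R3), the node is backed if and only if it has a backed supporter or $Z$ holds. By (R1)–(R3), it is backed or undermined if and only if either $Z$ holds or it has a child of one of two types: a justified attacker, or a supporter that is backed or undermined. In each case $Z$ is disjoint from the other alternative. This proves (3).

For (4), a justified node is backed, and a node that is backed but unjustified has a supporter. Finally, $b_n\le c_n\le1$. ∎

**Example 2.** Let $q=1/2$. Then (3) gives
$$j_1=G(1/2),\qquad j_2=G\big(G(1/2)-G(0)/2\big).$$
If $p(k)>0$ for some $k\ge2$, then $G(1/2)-G(0)/2<1/2$, so $j_2<j_1$ and the profile is not flat. For the Poisson distribution of mean 2 simulated in [2], $j_1\approx0.37$ and $j_2\approx0.25$.

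For the binary tree, $a_1=b_1=a_2=3/4$ and $b_2=5/8$. Hence
$$(j_1,j_2,j_3)=(64,16,25)/256.$$
By continuity, $j_2<j_1$ and $j_2<j_3$ for all $q$ near $1/2$. The first inequality contradicts alternation for $q$ just below $1/2$. The second contradicts monotonicity for $q$ just above $1/2$.

### 4.2 All-or-Nothing Profiles

Let $S\subseteq\mathbb N_0$ contain 0. The pair $(p,q)$ *$\varepsilon$-realises* $S$ if
$$j_n\ge1-\varepsilon\ \text{ for all }n\in S,\qquad j_n\le\varepsilon\ \text{ for all }n\notin S.$$
The same pair must work at all heights, and hence for all depths $N$. We call $S$ *realisable* if for every $\varepsilon>0$ some pair $\varepsilon$-realises it.

The *gaps* of $S$ are the differences between its consecutive elements, listed from 0 upwards. The set may be finite, and $\{0\}$ has no gaps.

**Theorem 1.** A set $S\subseteq\mathbb N_0$ containing 0 is realisable if and only if one of the following holds:

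- **(a)** all its gaps equal 1;
- **(b)** all its gaps equal 2;
- **(c)** its first gap equals 3 and all its gaps are at least 3;
- **(d)** all its gaps are at least 4.

In-degree distributions supported on at most three values suffice. Conversely, if $(p,q)$ $\varepsilon$-realises $S$ for a single $\varepsilon\le1/10$, then one of (a)–(d) holds, and $q\le2\varepsilon$ unless (a) holds.

We prove necessity here and sufficiency in Section 4.4.

*Proof of necessity.* Let $(p,q)$ $\varepsilon$-realise $S$, where $\varepsilon\le1/10$, and suppose that (a) fails. Put $f=F(q)$ and $y_n=rb_n+qa_n$, so that
$$1-j_{n+1}=F(y_n).$$
We use (1) throughout.

*Step 1: supports are rare.* By (3), $b_{n+1}\ge F(qb_n)\ge fb_n$, and likewise $a_{n+1}\ge fa_n$. Hence
$$y_{n+1}\ge fy_n.\tag{5}$$
Since (a) fails, there is an $n\ge1$ with $n\notin S$ and $n+1\in S$. For this $n$,
$$\varepsilon\ge F(y_n)\ge fF(y_{n-1})\ge f(1-\varepsilon).$$
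Also $F(1)\ge F(y_{n-1})\ge1-\varepsilon$ and $f\ge qF(1)$. It follows that
$$f\le2\varepsilon,\qquad q\le2f,\qquad q\le\varepsilon/(1-\varepsilon)^2\le2\varepsilon.\tag{6}$$

*Step 2: no gap equals 1.* By (4) and (6),
$$y_n\ge1-3\varepsilon\ \text{ if }n\in S,\qquad y_n\le5\varepsilon<1-3\varepsilon\ \text{ if }n\notin S.\tag{7}$$
For $n\in S$ we get $F(y_n)\ge y_nF(1)\ge1-4\varepsilon>\varepsilon$. Thus $n+1\notin S$.

*Step 3: if one gap equals 2, then all do.* Suppose that $n,n+2\in S$. By (5),
$$\varepsilon\ge F(y_{n+1})\ge F(fy_n)\ge y_nF(f),$$
so $F(f)\le2\varepsilon$.

Suppose also that $k<m$ are consecutive elements of $S$ with $m-k\ge3$. Then $m-2\notin S$, so (7) gives $y_{m-2}\le y_k$, and therefore $j_{k+1}\le j_{m-1}$. By (4) and (6),
$$y_{k+1}\le rj_{k+1}+f+q\le rj_{m-1}+3f\le y_{m-1}+3f.$$
Since $m\in S$, we obtain $F(y_{k+1})\le\varepsilon+3F(f)\le7\varepsilon$. Then $j_{k+2}\ge1-7\varepsilon>\varepsilon$, so $k+2\in S$. This is a contradiction.

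*Step 4: if all gaps are at least 3 and one equals 3, then the first equals 3.* Suppose that $n,n+3\in S$. We compare heights $n+1$ and $n+2$ with heights 1 and 2. By (3), $c_1=1$ and
$$b_1=f+G(0),\qquad b_2=F(qb_1)+G\big(r(1-b_1)\big).$$
Using $b_n\ge1-\varepsilon$ in (3) for the lower bound, and (4) for the upper bound, we have
$$(1-\varepsilon)b_1\le b_{n+1}\le b_1+j_{n+1}.$$
Since $1\notin S$, we have $b_1\le3\varepsilon\le1/2$. Consequently
$$1-b_{n+1}\ge(1-b_1)(1-2j_{n+1}),$$
where $j_{n+1}\le\varepsilon$.

By (7), $j_{n+1}\le j_{n+2}$. As $r\ge1/2$, this gives $2j_{n+1}\le4y_{n+2}$, and so $F(2j_{n+1})\le4\varepsilon$. Now (2) and (3) yield
$$\begin{aligned}
b_{n+2}&\ge F(qb_{n+1})+G\big(r(1-b_{n+1})\big)\\
&\ge(1-\varepsilon)F(qb_1)+(1-4\varepsilon)G\big(r(1-b_1)\big)\ \ge\ b_2/2.
\end{aligned}$$
Hence $y_2\le2y_{n+2}+q$, and $F(y_2)\le2\varepsilon+f\le4\varepsilon$. So $j_3>\varepsilon$, which means that $3\in S$.

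Steps 2–4 leave only (b), (c) and (d). ∎

For comparison, let $\ell_n$ be the probability of being justified under the local rule. Then $\ell_0=1$ and $\ell_{n+1}=\phi(\ell_n)$, where $\phi(x)=E(rx+q(1-x))$. The next statement follows from the monotonicity argument of [2, Theorem 1].

**Proposition 2.** With $\ell_n$ in place of $j_n$ and $\varepsilon\le1/10$, only sets of types (a) and (b) can be $\varepsilon$-realised. If $q<1/2$, then for every $n$ the smallest even height $t\ge n$ maximises $\ell_t$ over $t\ge n$.

*Proof.* If $q\ge1/2$, then $\phi$ is nondecreasing. So $\ell_n$ is nonincreasing, and (a) holds.

If $q<1/2$, then $\phi$ is nonincreasing. Thus the even terms are nonincreasing, the odd terms are nondecreasing, and $\ell_{2m+1}\le\ell_{2m}$. Every odd term is therefore at most every even term, which proves the second claim.

In this case $1\in S$ implies $S=\mathbb N_0$. If $1\notin S$, then $F(r)\ge1-\varepsilon$, so $1-\ell_{n+1}\ge F(r\ell_n)\ge(1-\varepsilon)\ell_n$. Hence $S$ has no two consecutive elements. As $\ell_{2m+1}\le\ell_{2m}$, it has no odd element, and (b) holds. ∎

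On heights $0,\dots,N$, the local rule thus has $O(N)$ all-or-nothing profiles. By Theorem 1 the full semantics has $\Theta(\psi^N)$, where $\psi\approx1.466$ solves $\psi^3=\psi^2+1$.

### 4.3 Poisson and Regular Reply Trees

In this subsection the tree is $d$-regular or has Poisson in-degrees of mean $d$. In both cases
$$1-e^{-dx}\le F(x)\le dx\quad(0\le x\le1),\qquad E(x)=e^{-dx+O(dx^2)}\quad(0\le x\le1/2).\tag{8}$$
We first show that every period occurs over a wide range of $q$.

**Theorem 2.** Let $\gamma>0$, with $1/\gamma$ not an integer, and put $m=\lfloor1/\gamma\rfloor+2$. For every $\varepsilon>0$ and all sufficiently large $d$, the value $q=d^{-1-\gamma}$ $\varepsilon$-realises $\{0,m,2m,\dots\}$ in both tree models.

*Proof.* Put $\mu=dq=d^{-\gamma}$. By (3), (4) and (8),
$$\mu b_t/2\le b_{t+1}\le\mu b_t+e^{-db_t}.$$
Suppose that $b_n\ge1/2$. We claim that
$$2^{-i-1}\mu^i\le b_{n+i}\le(2\mu)^i\qquad(0\le i\le m-1).$$
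This holds for $i=0$. If it holds for some $i\le m-2$, then $db_{n+i}\ge2^{-m}d^{1-(m-2)\gamma}$, and the exponent is positive. So $e^{-db_{n+i}}\le\mu^m$ for large $d$, and the claim follows for $i+1$.

Hence $j_{n+i}\le2\mu$ for $1\le i\le m-1$. Since $(m-1)\gamma>1$,
$$1-j_{n+m}\le d(b_{n+m-1}+q)\le2^{m-1}d^{1-(m-1)\gamma}+\mu\longrightarrow0.$$
In particular $b_{n+m}\ge1/2$. The estimates do not depend on $n$, so induction from $b_0=1$ completes the proof. ∎

Intuitively, an almost entirely justified level defeats the level above it. A fraction of about $\mu$ of those defeated arguments is nevertheless backed. This fraction shrinks by a factor $\mu$ at each further level. Reinstatement has to wait until it falls below $1/d$, when a typical argument has no backed attacker.

Near the transition from period 2 to period 3, the same mechanism produces aperiodic patterns.

**Theorem 3.** For every $\varepsilon>0$ there is a $d_0$ such that the following holds in both tree models for all $d\ge d_0$. Every set $S\ni0$ whose first gap is 3 and whose other gaps are at least 4 is $\varepsilon$-realised by some $q$ with
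$$\log d-1\le d^2q\le\log d+4\log\log d.$$

For example, one choice of $q$ concentrates the justified arguments at the heights $0,3,8,15,24,\dots$ of the form $k^2-1$.

We need a version of the covering argument of [9]. Let $x_1,x_2,\dots$ be continuous real functions on a compact interval $I$, and let $K,K'$ be nondegenerate compact intervals. Write $K\to K'$ if the following holds for every $n\ge1$ and all $\theta,\theta'\in I$: whenever $x_n(\theta)$ and $x_n(\theta')$ are the two endpoints of $K$, the interval $K'$ lies between $x_{n+1}(\theta)$ and $x_{n+1}(\theta')$.

A finite or infinite word $K_1K_2\cdots$ is *admissible* if $K_1\subseteq x_1(I)$ and $K_i\to K_{i+1}$ for all its consecutive letters.

**Lemma 1.** To each finite admissible word $K_1\cdots K_n$ one can assign a nonempty compact interval $I(K_1\cdots K_n)\subseteq I$ on which $x_i\in K_i$ for all $i\le n$, so that extending a word gives a subinterval. For each infinite admissible word, some $\theta$ lies in the intervals of all its prefixes, and hence satisfies $x_n(\theta)\in K_n$ for all $n$.

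*Proof.* Suppose that $J$ is a compact interval with $x_n(J)\supseteq K_n$. For $n=1$ take $J=I$. Among the pairs of points of $J$ that $x_n$ maps to the two endpoints of $K_n$, choose a closest pair. Let $J'$ be the interval between them.

By the intermediate value theorem and the choice of the pair, $x_n(J')=K_n$. Assign $J'$ to the word. If $K_n\to K_{n+1}$, then $x_{n+1}(J')\supseteq K_{n+1}$, so the construction continues inside $J'$. The last claim follows by compactness. ∎

We apply the lemma to $x_n=db_n$, with four intervals $W,V,P,H$. Given a set $S$ with all gaps at least 3, define its word, for $n\ge1$, by
$$K_n=\begin{cases}H&\text{if }n\in S,\\ P&\text{if }n+1\in S,\\ V&\text{if }n+2\in S,\\ W&\text{otherwise.}\end{cases}\tag{9}$$
The word starts with $V$ if the first gap is 3, and with $W$ otherwise. Its transitions are among
$$W\to W,\qquad W\to V,\qquad V\to P,\qquad P\to H,\qquad H\to W,\tag{10}$$
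together with $H\to V$ if some gap after the first equals 3.

*Proof of Theorem 3.* We may assume that $\varepsilon\le1/2$. Put $L=\log d$ and $q=\theta/d^2$, where
$$\theta\in I=[L-1,\ L+4\log L].$$
Each $x_n=db_n$ is continuous in $\theta$. By (3), (4) and (8), as $d\to\infty$,
$$x_{n+1}=\begin{cases}de^{-x_n}\big(1+O(L^2/d)\big)+O(L^2/d)&\text{if }x_n\le2L,\\ \theta b_n+o(1)&\text{if }b_n\ge1/2.\end{cases}\tag{11}$$
The errors are uniform in $n$ and $\theta$, because (4) bounds the effect of $c_n$ whatever its value.

The following table defines the four intervals. It also gives the value of $x_{n+1}$, from (11), when $x_n$ is an endpoint.

| Interval | From the left endpoint | From the right endpoint |
|---|---|---|
| $W=[L-\log L-1,\ L-\log L+1]$ | $(e+o(1))L$ | $(e^{-1}+o(1))L$ |
| $V=[L,\ L+3\log L]$ | $1+o(1)$ | $(1+o(1))L^{-3}$ |
| $P=[L^{-2},\ \varepsilon]$ | $d\big(1-(1+o(1))L^{-2}\big)$ | $d(e^{-\varepsilon}+o(1))$ |
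| $H=[d(1-\varepsilon/2),\ d(1-2L^{-2})]$ | $(1-\varepsilon/2+o(1))L$ | at least $L-1-o(1)$ |

Since $e^{-\varepsilon}<1-\varepsilon/2$, all the relations (10) hold for large $d$. Also $x_1=\theta+o(1)$, so $V\subseteq x_1(I)$. The word (9) of $S$ is therefore admissible.

For the $\theta$ given by Lemma 1, we have $b_n\ge1-\varepsilon/2$ on $S$ and $b_n\le2L/d$ off $S$. Since $F(q)=O(L/d)$, the theorem follows from (4). None of the conditions on $d$ depends on $S$. ∎

### 4.4 Completing the Classification

*Proof of sufficiency in Theorem 1.* All limits are as the integer $d$ tends to infinity.

*Type (a).* The set $\mathbb N_0$ is realised by any regular tree with $q=1$. For $S=\{0,\dots,m\}$, take the $d$-regular tree with $d\ge4$ and $r=d^{-m-1/2}$.

Undermined arguments are unjustified, so $a_n\le1-j_n$. By (3) and (8), $1-j_{n+1}\le d(r+1-j_n)$. Hence, for $n\le m$,
$$1-j_n\le nrd^n\le md^{-1/2}.$$

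For the other heights, put $z_0=r$ and $z_n=a_n$ for $n\ge1$. As $q\ge1/2$,
$$z_{n+1}\ge1-e^{-dz_n/2}\ge\min(dz_n/4,\ 1/2).$$
Thus $z_n\ge4^{-m}d^{-1/2}$ for all $n\ge m$. For these $n$,
$$j_{n+1}\le1-z_{n+1}\le\exp(-4^{-m}\sqrt d/2)\longrightarrow0.$$

*Type (b).* Take $q=0$, so that $j_{n+1}=E(j_n)$. The set of all even heights is realised by $p(1)=1$. For $S=\{0,2,\dots,2m\}$, take
$$p(0)=\eta=d^{-m/2-3/4},\qquad p(1)=d^{-1/2},\qquad p(d)=1-p(0)-p(1).$$
Then $j_1=\eta$. Suppose that $j_{2i+1}\sim\eta d^{i/2}$ for some $i<m$. Then $dj_{2i+1}=O(d^{-1/4})$, so
$$1-j_{2i+2}=F(j_{2i+1})\sim dj_{2i+1}\longrightarrow0,$$
and
$$j_{2i+3}=\eta+d^{-1/2}(1-j_{2i+2})+O(2^{-d})\sim\eta d^{(i+1)/2}.$$
This gives the required values up to height $2m+1$, where $j_{2m+1}\sim d^{-3/4}$.

On the interval $[d^{-3/4}/2,\ 2d^{-1/2}]$ we have $E(x)\sim d^{-1/2}$ uniformly. So $E$ maps this interval into itself, and $j_n\le2d^{-1/2}$ for all $n\ge2m+1$.

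*Types (c) and (d).* Fix $0<\kappa\le1/10$, and put
$$\rho=\kappa^2/10,\qquad\sigma=\kappa\rho/4,\qquad\beta=e^{-2\kappa},\qquad L=\log d.$$
We now hold $q$ fixed and let the parameter $\theta$ change the in-degree distribution:
$$p(1)=\frac\kappa d,\qquad p(d^4)=\frac\theta d,\qquad p(d)=1-\frac{\kappa+\theta}d,\qquad q=\frac{\log L}{\beta d^4}.$$
Define
$$\begin{aligned}
W&=[L-\log L-\rho,\ L-\log L+\rho], & P&=[2\kappa-2\sigma,\ 2\kappa+2\sigma],\\
V&=[L-\log\kappa-\rho,\ L-\log\kappa+\rho], & H&=[d\beta e^{-\sigma},\ d\beta e^{\sigma}].
\end{aligned}$$
For large $d$, the interval $W$ lies to the left of $V$.

Let $K_1K_2\cdots$ be the word (9) of $S$, so that $K_1=V$ for type (c) and $K_1=W$ for type (d). Let $\theta_0$ be the midpoint of $K_1$, and let $I=[\theta_0-2\rho,\ \theta_0+2\rho]$. Thus $\theta=L+O(\log L)$ on $I$.

Uniformly in $b,z\in[0,1]$ and $\theta\in I$,
$$\begin{aligned}
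dF(qb)&=\theta\big(1-(1-qb)^{d^4}\big)+O(d^2q)=\theta\big(1-L^{-b/\beta}\big)+o(1),\\
dE(z)&=\kappa(1-z)+(d-\kappa-\theta)(1-z)^d+\theta(1-z)^{d^4}.
\end{aligned}$$
Put $x_n=db_n$, and substitute $b=b_n$ and $z=rb_n+qc_n\in[b_n,b_n+q]$. Then (3) gives, uniformly in $n$ and $\theta$,
$$x_{n+1}=\begin{cases}\kappa+(1+o(1))de^{-x_n}+o(1)&\text{if }\kappa\le x_n\le2L,\\ \theta-\theta L^{-b_n/\beta}+\kappa(1-b_n)+o(1)&\text{if }b_n\ge1/2.\end{cases}\tag{12}$$

We check that the word is admissible for large $d$.

1. Since $b_0=1>\beta$, we have $x_1=\theta+o(1)$. Hence $K_1\subseteq x_1(I)$.
2. The endpoints of $W$ lead to $(e^{\pm\rho}+o(1))L$. Hence $W\to W$ and $W\to V$.
3. The endpoints of $V$ lead to $\kappa+\kappa e^{\pm\rho}+o(1)$. Both $\kappa(e^\rho-1)$ and $\kappa(1-e^{-\rho})$ exceed $2\sigma$, so $V\to P$.
4. The endpoints of $P$ lead to $(1+o(1))d\beta e^{\pm2\sigma}$. Hence $P\to H$.
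5. The left endpoint of $H$ leads to $L-(1+o(1))L^{1-e^{-\sigma}}$, which is to the left of $W$.
6. At the right endpoint of $H$, we have $\theta L^{-b_n/\beta}=o(1)$ and $1-b_n\ge1-e^{-\kappa}\ge\kappa/2$. This endpoint leads to at least $\theta+5\rho-o(1)\ge\theta_0+3\rho-o(1)$, which is to the right of $K_1$.

Items 5 and 6 give $H\to W$ for both types. For type (c) they also give $H\to V$, and type (d) does not use that transition.

Lemma 1 now supplies a $\theta$ with $b_n\ge\beta e^{-\sigma}\ge1-3\kappa$ on $S$ and $b_n\le2L/d$ off $S$. Also $F(q)\le dq+\theta/d=o(1)$. By (4), the set $S$ is $4\kappa$-realised for large $d$. As $\kappa$ can be arbitrarily small, $S$ is realisable. ∎

Intuitively, the two rare in-degrees let $x_{n+1}$ fall on either side of $x_1$ after a justified level $n$. The arguments with one reply push it up, and those with $d^4$ replies pull it down. This is what allows the later gaps to be chosen freely.

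The regular trees, and the trees used for (c) and (d), have no leaves above the deepest level. Their profiles at positive heights are therefore unchanged if leaves are removed from the count, as proposed in [2, Section 5].

## 5 A Lower Bound for Sampling by Level

The deepest arguments are justified only because nobody has answered them. Consider a reader who wants arguments with at least $n$ rounds of discussion below them. Under the local rule with $q<1/2$, Proposition 2 identifies the level with the highest probability of being justified, without any reading. Under the full semantics, finding a good level can be expensive.

A *level sampler with budget $B$* is given a $d$-regular tree of depth $N$, but not $q$ or the signs of the edges. It reads at most $B$ replies, and learns for each whether it is a support or an attack. Its choices may be adaptive and randomised. It then names a level of height at least $n$. Its *score* is the fraction of the arguments on that level that are justified.

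**Theorem 4.** Let $M\ge4$ be an integer and let $0<\varepsilon<1$. For all sufficiently large $d$ and every $n\ge7$, there are $q_0,\dots,q_{M-1}<1/2$ with the following properties in $d$-regular trees of every depth $N\ge n+M$.

1. If $q=q_i$, then $j_t\ge1-\varepsilon$ for all $t\in\{n+i,\ n+i+M,\ n+i+2M,\dots\}$.
2. For every level sampler with budget $1.9^n$, there is an $i$ such that its expected score under $q_i$ is at most $1/M+\varepsilon$.

*Proof.* Use the construction in the proof of Theorem 3, with accuracy $\delta=\varepsilon^2/16$.

*Choosing the $q_i$.* Consider the words of length $n-3$ that consist of $VPHW$ followed by blocks equal to $W$ or $VPHW$. They are all admissible. Their number is $u_{n-7}$, where
$$u_0=u_1=u_2=u_3=1,\qquad u_t=u_{t-1}+u_{t-4}.$$
Since $1.38^4<1.38^3+1$, induction gives $u_t\ge1.38^{t-3}$.

For large $d$ the intervals $W,V,P,H$ are pairwise disjoint. Distinct words of the same length therefore receive disjoint intervals in Lemma 1. Since $I$ has length at most $L$, one of our words $w$ has an interval $I(w)$ of length at most $1.38^{10-n}L$.

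For $0\le i<M$, extend $w$ by $W^iVPH$ and then by infinitely many copies of $W^{M-3}VPH$. Lemma 1 gives a parameter $\theta_i\in I(w)$ for this word. Put $q_i=\theta_i/d^2$.

Call a height $t\ge n$ *$i$-good* if $t\equiv n+i\pmod M$. Under $q_i$ we have $j_t\ge1-\delta$ at the $i$-good heights, and $j_t\le\delta$ at all other heights $t\ge n$. This proves the first claim.

*The sampler cannot distinguish the $q_i$.* For large $d$ we have $q_0(1-q_0)\ge L/(2d^2)$. The relative entropy of one sign under $q_i$ with respect to $q_0$ is then at most
$$\frac{(q_i-q_0)^2}{q_0(1-q_0)}\le\frac{2L}{d^2}\,1.38^{20-2n}.$$
Each newly read sign is independent of everything that the sampler has seen before. Since $1.38^2>1.9$, the chain rule bounds the relative entropy of the sampler's whole view by $2\cdot1.38^{20}L/d^2$. This tends to zero, uniformly in $n$.

By Pinsker's inequality [5], for large $d$ the laws of the named height under $q_i$ and $q_0$ are within total variation distance $\delta$. Under $q_0$, there is an $i$ for which an $i$-good height is named with probability at most $1/M$. Under $q_i$, that probability is at most $1/M+\delta$.

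*Bounding the score.* Work under this $q_i$. Let $X_h$ be the fraction of justified arguments at level $h$. It is an average of $d^h$ independent indicators with mean $j_{N-h}$. If $N-h\ge n$ is not $i$-good, this mean is at most $\delta$, so
$$\mathbb E\,(X_h-\delta)_+\le\sqrt{\operatorname{Var}X_h}\le\sqrt{\delta/d^h}.$$
Summing over $h$, with $d\ge4$, shows that the maximum of $X_h$ over these levels has expectation at most $\delta+2\sqrt\delta$. The expected score is therefore at most
$$1/M+2\delta+2\sqrt\delta\le1/M+\varepsilon.\qquad∎$$

The value $1/M$ is best possible for these instances. A reader who reads nothing and picks one of the heights $n,\dots,n+M-1$ uniformly has expected score at least $(1-\varepsilon)/M$. A reader who is told $q$ can achieve at least $1-\varepsilon$.

## 6 Conclusions and Future Work

The three behaviours found in [2] belong to the local rule. Once support-defeats are included, a defeated argument can still block a reinstatement through its supporters. This delay makes a much larger family of level profiles possible, and Theorem 1 identifies its all-or-nothing members exactly. Which profile occurs can depend on exponentially small changes in $q$. A guarantee for sampling by level under the full semantics therefore needs further assumptions, or a very accurate estimate of $q$.

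Three questions remain open.

- Does $j_n$ converge for every in-degree distribution when $q\ge1/2$? Example 2 shows that it need not be monotone. This matters for nearly balanced debates such as the Kialo discussions studied in [2].
- Which of the sets in Theorem 1 can be realised by Poisson trees alone? Theorems 2 and 3 give only part of the answer.
- What is the best base in Theorem 4? Our proof counts intervals, and we have not tried to optimise the value 1.9.
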